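\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\hP}{\hat{P}}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_\tau}
\newcommand{\Fopt}{F_{\mathrm{opt}}}
\newcommand{\Fseq}{F_{\mathrm{seq}}}
\newcommand{\Ffast}{F_{\mathrm{fast}}}
\newcommand{\err}{\mathrm{err}}

\title{{\bf Near-optimal decoding of quantum channels and networks\\
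by sequential guessing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a receiver who guesses at random what the senders and the noise did,
checks the guess by one binary projective measurement, and repeats on the
disturbed state until a guess is accepted. We show that in finite dimensions,
for every code and every channel, this receiver has fidelity at least
$F^2/(2-F^2)$, where $F$ is the fidelity of the optimal decoder. The bound is
tight for every $F$, and it implies that the error is at most four times the
optimal error. Fidelity means average success probability for classical
messages with any prior, and entanglement fidelity for maximally mixed quantum
messages. The bound holds simultaneously for every part of the message.

The expected number $D$ of tests is given by an exact formula. If the test can
be applied coherently, a second sequential decoder keeps the factor four and
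makes at most $10\sqrt{D}$ calls to it on average. This dependence on $D$ is
optimal up to a constant for black-box decoders. Neither decoder involves a
condition number or an accuracy parameter.

As an application, testing uniformly random message tuples with the ordinary
conditionally typical projectors achieves the whole interior of the capacity
region of every memoryless interference network with finite classical inputs
and finite dimensional quantum outputs.
\end{abstract}

\section{Introduction}
A classical receiver who can simulate the senders and the noise has a decoding
rule that needs no design. He draws messages and noise at random, checks
whether they would have produced what he received, and repeats until they do.
The accepted draw is a sample from the posterior distribution, so its error
probability is at most twice the smallest possible. This is true for every
code, for any number of senders, and whichever part of the messages the
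receiver cares about.

When the output is quantum, each failed check disturbs the only copy of the
received state. Sequential decoders nevertheless achieve the Holevo
information, as shown by Winter~\cite{winter} and by Giovannetti, Lloyd and
Maccone~\cite{glm}. Sen~\cite{sen} reduced their analysis to a non-commutative
union bound, later sharpened by Gao~\cite{gao}, and used it to achieve the
Han-Kobayashi region of the interference channel. The union bound has since
given one-shot coding theorems~\cite{wilde13}, optical
receivers~\cite{wgtl,wg}, and Cheng and Liu's bound on the error of multiple
hypothesis testing by the pairwise errors~\cite{chengliu}. These analyses end
with a sum of pairwise overlaps, which can exceed the optimal error by an
unbounded factor. For example, the $M$ states
$\sqrt{1-\epsilon}\,\ket{m}+\sqrt{\epsilon}\,\ket{0}$ can be identified with
error $\epsilon$, although the squared overlaps of each with the others add up
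to $(M-1)\epsilon^2$.

Networks have therefore needed extra constructions. For two senders, Sen
replaced the conditionally typical projectors by approximate intersections of
subspaces. For a receiver who wants only some of the messages, he switched
between two decoders according to the rates. He later handled any number of
senders by tilting subspaces in an enlarged Hilbert
space~\cite{sen18a,sen18b}; see Wilde~\cite{wilde26} for a recent treatment.
In contrast, Barnum and Knill~\cite{bk} proved that the pretty good
measurement, and more generally the Petz map~\cite{petz}, has fidelity at least
$\Fopt^2$ for every code, where $\Fopt$ is the optimal fidelity. That decoder,
however, is built from the inverse square root of the average output state. One
is led to ask whether a sequential decoder, whose tests look at one candidate
at a time, can also be near-optimal for every code.

We first show that the classical rule itself has this property. For every
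finite dimensional code and channel, its fidelity satisfies
\[
\Fseq\;\geq\;\frac{\Fopt^2}{2-\Fopt^2},
\qquad\mbox{and hence}\qquad
1-\Fseq\;\leq\;4(1-\Fopt).
\]
The message may be classical with any prior, or quantum and maximally entangled
with a reference. A single procedure meets the bound for all functions and
subsystems of the message at once. The first inequality is tight for every
value of $\Fopt$. For a channel given by a circuit, the decoder runs the
circuit backwards with a random environment and checks whether the ancillas are
zero. If they are not, it runs the circuit forwards and tries again. For
classical messages and rank one tests the result extends to infinite
dimensions. This gives a receiver, made of displacements and ideal
vacuum-or-not measurements, whose error is at most four times the optimum for
any finite family of mixtures of coherent states.

The procedure has antecedents. Farhi et al.~\cite{farhi} used it to restore a
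single verifiable pure state from a large part of it, and computed its running
time in that case, where there is no message to be damaged. Watts and
Bostanci~\cite{wb} used random sequences of measurements to detect and find
events. Classical decoding by guessing the noise is studied in~\cite{grand}.
Our contribution is the comparison with the optimal decoder. Its proof uses no
union bound. A failed round acts on operators as a self-adjoint contraction, so
the fidelity obeys a variational principle like Dirichlet's principle for
reversible Markov chains~\cite{doylesnell}. The optimal decoder supplies the
trial function.

We next take up Sen's suggestion that sequential decoders may be more efficient
than the pretty good measurement. Our decoder makes exactly $D$ tests on
average, where $D\leq2^c$ for a circuit with $c$ clean ancilla qubits. Given
coherent access to the test, we construct a second decoder that makes at most
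$10\sqrt{D}$ calls on average and whose error is still at most four times the
optimum. The square root cannot be improved in the black-box setting. Amplitude
amplification has been used for decoding before: by Yoshida and
Kitaev~\cite{yk} when the output spectrum is nearly flat (see~\cite{wx} for
lower bounds), and for general channels by Gily\'en et al.~\cite{glmqw} and
Utsumi and Nakata~\cite{un}; see also~\cite{zx}. The algorithms
of~\cite{glmqw,un} incur an additive error. Their cost grows as this error
shrinks, and as the smallest relevant eigenvalue of the output state shrinks.
Our decoder follows one fixed schedule and has neither dependence. The
difficulty is that its stopping time reveals information about the state, and
we show that the resulting damage is bounded by the error that the optimal
decoder makes anyway. We also show that on every individual pure input, both
decoders fail at most four times as often as the Petz map.

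Finally we return to memoryless networks with finite classical inputs and
finite dimensional quantum outputs. The receiver draws message tuples
uniformly, with replacement, and projects onto their conditionally typical
subspaces. This achieves the standard region of a multiple access channel with
any fixed number of senders and independent random codebooks. With suitable
codes it achieves every interior point of the capacity region of any
interference network, the two user interference channel included. We obtain no
new rates or capacity formulas here. What we show is that intersections, unions
and tilting of subspaces are not needed in the decoder at any such rate.

\subsection{Organisation of the paper}
Section~\ref{sec:prelim} fixes a common setting for classical and quantum
messages and proves four lemmas. The basic decoder is analysed in
Section~\ref{sec:seq} and the faster one in Section~\ref{sec:fast}.
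Section~\ref{sec:net} treats networks, and Section~\ref{sec:disc} lists
limitations and open problems.

\section{Preliminaries}
\label{sec:prelim}
Hilbert spaces are finite dimensional, except in Section~\ref{subsec:inf}.
Projectors are orthogonal, $\log$ has base two, and
$\ip{X}{Y}:=\Tr[X^\dagger Y]$. Adjoints of maps on operators refer to this
inner product.

\subsection{Models and messages}
\label{subsec:models}
Let $\cB$ be the receiver's space and $\cG$ the space of everything he has to
guess. A {\em model} consists of a positive definite state $\omega$ on $\cG$
and a non-zero projector $P$ on $\cB\otimes\cG$ that commutes with
$\id\otimes\omega$. The projector tests whether a guess is consistent with what
was received. Put $\hP:=\id-P$.

Let $\cM$ be the algebra of operators commuting with $\id\otimes\omega$. It
contains $P$ and every operator $X$ on $\cB$, which we identify with
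$X\otimes\id$. For $Z\in\cM$ define
\[
\ol{Z}:=\Tr_{\cG}[(\id\otimes\omega)Z],\qquad
\tau(Z):=\Tr\ol{Z},\qquad
\tn{Z}^2:=\tau(Z^\dagger Z).
\]
Then $\tau(YZ)=\tau(ZY)$ on $\cM$, and $\tau(X^\dagger Z)=\ip{X}{\ol{Z}}$ for
$X$ on $\cB$. Set
\[
S:=\ol{P},\qquad N:=\Tr S,\qquad D:=\frac{\rank S}{N}.
\]
The true state of $\cB\otimes\cG$ is $P(\id\otimes\omega)/N$, so the receiver's
average state is $S/N$. As $\omega$ is positive definite, $P$ is supported on
$(\mathrm{supp}\,S)\otimes\cG$. Until Section~\ref{sec:net} we may therefore
replace $\cB$ by the support of $S$. We fix an orthonormal eigenbasis
$\{v_i\}$ of $S$, with eigenvalues $0<s_i\leq1$. Matrix entries refer to this
basis.

A {\em message} is an orthogonal decomposition of the range of $P$ as
$\bigoplus_m\C^d\otimes\cK_m$ such that the operators
$e^m_{kl}:=\ket{k}\bra{l}\otimes\id_{\cK_m}$ belong to $\cM$. It has a
classical part $m$ and a quantum part $\C^d$, either of which may be trivial.
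The true state then has the form $\bigoplus_m p_m(\id/d)\otimes\sigma_m$. Given
$m$, the quantum part reaches the receiver through the channel
$\cN_m(\xi):=\Tr_{\cG}[\xi\otimes\sigma_m]$, and
\begin{equation}
\label{eq:channel}
p_m\,\cN_m(\ket{k}\bra{l})=\frac{d}{N}\,\ol{e^m_{kl}}.
\end{equation}
To {\em read} the message from a state in the range of $P$ is to measure $m$
and discard $\cK_m$.

A {\em decoder} is a family of completely positive maps $\cD_m$ from $\cB$ to
$\C^d$ whose sum preserves the trace. Its {\em fidelity} is
\begin{equation}
\label{eq:fidelity}
F:=\sum_m\frac{p_m}{d^2}\sum_{k,l}
\bra{k}\,\cD_m(\cN_m(\ket{k}\bra{l}))\,\ket{l},
\end{equation}
and its {\em error} is $1-F$. When $d=1$, $F$ is the average probability of
finding $m$. When $m$ takes one value, $F$ is the entanglement fidelity. The
maximum of $F$ over all decoders is denoted by $\Fopt$. The following three
cases show that this setting covers the usual decoding problems.

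\paragraph{Ensembles:}
Suppose $\rho_u$ is received with probability $p(u)>0$ and the receiver wants
$m=f(u)$. Write each state in any way as $\rho_u=\sum_j\lambda_{uj}P_{uj}$,
with projectors $P_{uj}$ and $\lambda_{uj}>0$. Let $\omega$ be diagonal with
entries proportional to $p(u)\lambda_{uj}$, and let
$P:=\sum_{u,j}P_{uj}\otimes\ketbra{u,j}$. Take $d=1$, and let $e^m_{11}$ be the
part of this sum with $f(u)=m$. A guess is a classical pair $(u,j)$, and its
test is $P_{uj}$.

\paragraph{Arbitrary channels:}
Let the isometry $V:\cA\to\cB\otimes\cG$ dilate the channel from the senders'
message registers $\cA$ to the receiver. The encoders, the noise and any shared
entanglement are all included in $V$. Take $P:=VV^\dagger$ and
$\omega:=\id/|\cG|$. This describes a maximally mixed input. Any tensor factor
of $\cA$ is a message, and so is the label of a basis vector of such a factor.
Here $D\leq|\cB||\cG|/|\cA|$, which is $2^c$ if $V$ is a unitary circuit with
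$c$ clean ancilla qubits. To measure $P$, one inverts the circuit, measures
whether all the ancillas are zero, and applies the circuit again.

\paragraph{Random unitary noise:}
Suppose a code $V:\C^d\to\cB$ suffers the unitary error $U_j$ with probability
$w_j>0$. Take $\omega:=\sum_jw_j\ketbra{j}$,
$e_{kl}:=\sum_jU_jV\ket{k}\bra{l}V^\dagger U_j^\dagger\otimes\ketbra{j}$ and
$P:=\sum_ke_{kk}$. The guess $j$ is classical. Its test asks whether undoing
$U_j$ returns the state to the code space.

\subsection{Quadratic forms}
Fix a model and a message. For $\alpha=(m,k,l)$ put
$a_\alpha:=e^m_{kl}/\sqrt{d}$. Then $a_\alpha=Pa_\alpha P$ and
$\sum_\alpha\tn{a_\alpha}^2=N$. The next lemma is all we need to know about the
optimal decoder.

\begin{lemma}
\label{lem:trial}
There are operators $X_\alpha$ on $\cB$ such that
\[
\sum_\alpha\ip{X_\alpha}{\ol{a_\alpha}}=N\Fopt,\qquad
\sum_\alpha\ip{X_\alpha}{SX_\alpha+X_\alpha S}\leq2N,\qquad
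\sum_\alpha\tn{PX_\alpha P}^2\geq N\Fopt^2.
\]
\end{lemma}
\begin{proof}
Take an optimal decoder and put
$X_\alpha:=\cD_m^\dagger(\ket{k}\bra{l})/\sqrt{d}$. The first claim follows
from (\ref{eq:channel}) and (\ref{eq:fidelity}). Each $\cD_m^\dagger$ is
completely positive with $\cD_m^\dagger(\id)\leq\id$, so the Kadison-Schwarz
inequality gives
\[
\sum_\alpha X_\alpha^\dagger X_\alpha
\leq\frac1d\sum_{m,k,l}\cD_m^\dagger(\ketbra{l})=\id.
\]
In the same way $\sum_\alpha X_\alpha X_\alpha^\dagger\leq\id$. Taking traces
against $S$ gives the second claim. For the third, apply Cauchy-Schwarz to
$N\Fopt=\sum_\alpha\tau((PX_\alpha P)^\dagger a_\alpha)$.
\end{proof}

For $a=PaP\in\cM$ define
\[
I_-(a):=\sum_{i,j}\frac{2\,|\ol{a}_{ij}|^2}{s_i+s_j},\qquad
I_0(a):=\sum_{i,j}\frac{|\ol{a}_{ij}|^2}{\sqrt{s_is_j}},\qquad
I_+(a):=\sum_{i,j}\frac{(s_i+s_j)\,|\ol{a}_{ij}|^2}{2s_is_j}.
\]
These are three standard versions of the quantum Fisher information. Part (a)
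below is a case of an inequality of Lieb and Ruskai~\cite{liebruskai}.

\begin{lemma}
\label{lem:forms}
{\rm (a)} $I_+(a)\leq\tn{a}^2$. \quad
{\rm (b)} $I_-(a)\geq2I_0(a)-\tn{a}^2$. \quad
{\rm (c)} $\sum_\alpha I_-(a_\alpha)\geq N\Fopt^2$.
\end{lemma}
\begin{proof}
Let $Y:=S^{-1}\ol{a}$ and $r:=\sum_{i,j}|\ol{a}_{ij}|^2/s_i$. Both
$\tau((PY)^\dagger a)$ and $\tn{PY}^2$ equal $r$, so $r\leq\tn{a}^2$ by
Cauchy-Schwarz. Averaging this with the same bound for $a^\dagger$ proves (a).
The inequality $c+1/c\geq2$, for $c=(s_i+s_j)/(2\sqrt{s_is_j})$, gives
$I_-+I_+\geq2I_0$, and (b) follows. Finally, Lemma~\ref{lem:trial} and
Cauchy-Schwarz give
\[
(N\Fopt)^2\leq\Big(\sum_\alpha I_-(a_\alpha)\Big)
\sum_{\alpha,i,j}\frac{s_i+s_j}{2}\,|(X_\alpha)_{ij}|^2
\leq N\sum_\alpha I_-(a_\alpha).\qedhere
\]
\end{proof}

\subsection{A geometric property of a doubling schedule}
Let $(n_0,n_1,n_2,\ldots):=(0,1,1,2,2,4,4,\ldots)$, so that
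$n_{2j+1}=n_{2j+2}=2^j$. Let $r_0:=1$ and $r_t:=2n_t$ for $t\geq1$. For
$0<s\leq1$ put $\theta:=\arcsin(\sqrt{s}/2)\in(0,\pi/6]$ and
\[
f_t(s):=\sin(r_t\theta)\prod_{j<t}\cos(r_j\theta),\qquad
q_t(s):=\prod_{j<t}\cos^2(r_j\theta).
\]
In Section~\ref{sec:fast}, $f_t$ will be the amplitude of stopping at stage $t$
and $q_t$ the probability of reaching it. Part (c) of the next lemma limits
what the stopping time can reveal about $s$.

\begin{lemma}
\label{lem:schedule}
Let $0<s,s'\leq1$ and $c:=(s+s')/(2\sqrt{ss'})$. Then
\[
\mbox{\rm (a)}\ \sum_tf_t(s)^2=1,\qquad
\mbox{\rm (b)}\ \sum_t(n_t+1)\,q_t(s)\leq\frac{10}{\sqrt{s}},\qquad
\mbox{\rm (c)}\ \sum_tf_t(s)f_t(s')\geq\frac2c-c.
\]
\end{lemma}
\begin{proof}
Write $\varphi:=2\theta$. Repeated use of the double angle formula gives
\begin{equation}
\label{eq:survival}
q_{2j+2}\leq q_{2j+1}
=\cos^2\theta\,\Big(\frac{\sin(2^j\varphi)}{2^j\sin\varphi}\Big)^4.
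\end{equation}
Thus $q_t\to0$. Since $f_t^2=q_t-q_{t+1}$ and $q_0=1$, (a) follows.

For (b), let $y_j:=2^j\sin\varphi$, and let $y\in(1/2,1]$ be the last of these
numbers not exceeding one. Summing two geometric series,
\[
\sum_{j\geq0}\min(y_j,y_j^{-3})\leq2y+\frac{1}{7y^3}\leq\frac{15}{7},
\]
where the last step uses convexity on $[1/2,1]$. Hence
\[
\sum_tn_tq_t\leq\frac{2\cos^2\theta}{\sin\varphi}\sum_{j\geq0}\min(y_j,y_j^{-3})
\leq\frac{15}{7}\cot\theta\leq\frac{30}{7\sqrt{s}}.
\]
As $n_t+1\leq2n_t$ for $t\geq1$, the sum in (b) is at most
$1+60/(7\sqrt{s})\leq10/\sqrt{s}$.

For (c), consider the unit vector
\[
w(\theta):=\Big(f_0,\ldots,f_{T-1},\prod_{j<T}\cos(r_j\theta)\Big)
\in\mathbb{R}^{T+1}.
\]
If $h$ is a moving unit vector and $\gamma$ a moving angle, the squared speed
of $(\sin\gamma,\,h\cos\gamma)$ is $\gamma'^2+\|h'\|^2\cos^2\gamma$. By
induction, $\|w'(\theta)\|^2=\sum_{t<T}r_t^2q_t$. The identity
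$\sin^4x=\sin^2x-\frac14\sin^22x$ telescopes to
$\sum_{j\geq0}4^{-j}\sin^4(2^j\varphi)=\sin^2\varphi$. Together with
(\ref{eq:survival}) this yields
\[
\|w'(\theta)\|^2\leq1+\frac{8\cos^2\theta}{\sin^4\varphi}
\sum_{j\geq0}\frac{\sin^4(2^j\varphi)}{4^j}=1+\frac{2}{\sin^2\theta}.
\]
With respect to the parameter $\ln\sin\theta$, the squared speed is therefore
at most $(2+\sin^2\theta)/\cos^2\theta\leq3$. So the vectors $w$ for $s$ and
$s'$ make an angle of at most $\sqrt3\,u$, where $u:=\frac12|\ln(s/s')|$.
Letting $T\to\infty$, the same is true of $(f_t(s))_t$ and $(f_t(s'))_t$.

Note that $c=\cosh u$. If $c\geq2$ then $2/c-c\leq-1$ and (c) is trivial.
Otherwise it suffices to show that $\phi(u):=\arccos(2/c-c)$ is at least
$\sqrt3\,u$. We have $\phi(0)=0$, and for $1<c<2$,
\[
\phi'(u)^2=\frac{(2+c^2)^2}{c^2(4-c^2)}
=3+\frac{4(c^2-1)^2}{c^2(4-c^2)}\geq3.
\]
Since $\phi$ is increasing, this proves (c).
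\end{proof}

\subsection{A moment inequality}
The following inequality of Rosenthal type is needed only in
Section~\ref{subsec:mac}. See Junge and Xu~\cite{jungexu} for such inequalities
in general. We include a proof because we need the first coefficient to be
exactly one.

\begin{lemma}
\label{lem:moment}
Let $0<\beta<1$ and let $A_1,\ldots,A_M$ be independent random positive
semidefinite matrices, each taking finitely many values. Then
\[
\E\Tr\Big(\sum_iA_i\Big)^{1+\beta}\leq
\sum_i\E\Tr A_i^{1+\beta}+\Tr\Big(\sum_i\E A_i\Big)^{1+\beta}.
\]
\end{lemma}
\begin{proof}
Let $A,B\geq0$, $g(x):=x/(1+x)$ and $C:=A^{1/2}(\id+B)^{-1}A^{1/2}\leq A$. Then
$g(C)=A^{1/2}(\id+A+B)^{-1}A^{1/2}$. Since $x-g(x)$ is increasing,
\[
\Tr[A(g(A+B)-g(A))]=\Tr g(A)-\Tr g(C)\leq\Tr[A-C]=\Tr[A\,g(B)].
\]
Apply this to $A/t$ and $B/t$, and use that $x^\beta$ is a positive multiple of
$\int_0^\infty g(x/t)\,t^{\beta-1}dt$. We get
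$\Tr[A(A+B)^\beta]\leq\Tr A^{1+\beta}+\Tr[AB^\beta]$.

Now take $B:=\sum_j\E A_j$. The function $x^\beta$ is operator concave and
operator monotone, so $\E[(\sum_jA_j)^\beta\mid A_i]\leq(A_i+B)^\beta$. The
left side of the lemma is thus at most $\sum_i\E\Tr[A_i(A_i+B)^\beta]$, and the
claim follows.
\end{proof}

\section{Sequential decoding of an arbitrary code}
\label{sec:seq}

\subsection{The decoder and its fidelity}
Fix a model $(P,\omega)$. The receiver follows Figure~\ref{fig:seq}. Only the
last step depends on which message he wants. For ensembles and for random
unitary noise the guess is classical, and he needs no quantum register other
than the one he received.

\begin{figure}[!ht]
\begin{center}
\begin{tabular}{c}
\hline\hline
{\bf Sequential guessing}\\
\hline
\begin{minipage}[t]{14cm}
\begin{enumerate}
\item Prepare a fresh register $\cG$ in the state $\omega$.
\item Measure $\{P,\hP\}$ on $\cB\otimes\cG$.
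\item On outcome $\hP$, discard $\cG$ and return to step 1.
\item On outcome $P$, read the message and stop.
\end{enumerate}
\end{minipage}\\ \\
\hline\hline
\end{tabular}
\end{center}
\caption{The basic decoder.}
\label{fig:seq}
\end{figure}

A failed round changes the unnormalised state of $\cB$ by the map
\[
\Phi(X):=\Tr_{\cG}[\hP(X\otimes\omega)\hP]=\ol{\hP X\hP}.
\]
Since $\ip{X}{\Phi(Y)}=\tau((\hP X\hP)^\dagger\hP Y\hP)$, this map is
self-adjoint and positive semidefinite for the trace inner product. Let
$L:=\mathrm{id}-\Phi$. Expanding $\hP=\id-P$ gives
\begin{equation}
\label{eq:L}
L(X)=SX+XS-\ol{PXP},\qquad
\ip{X}{L(X)}=\ip{X}{SX+XS}-\tn{PXP}^2.
\end{equation}
As $\tn{PXP}^2\leq\tn{XP}^2=\ip{X}{XS}$, we have
$\ip{X}{L(X)}\geq\ip{X}{SX}>0$ for $X\neq0$. So the eigenvalues of $\Phi$ lie
in $[0,1)$, the decoder stops with probability one, and
$\sum_{t\geq0}\Phi^t=L^{-1}$.

On input $\xi$, more than $t$ tests are made with probability
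$\Tr\Phi^t(\xi)$. The average input is $S/N$, and $L(\id)=S$. The expected
number of tests is therefore
\[
\Tr L^{-1}(S/N)=\frac{\rank S}{N}=D.
\]

Summed over all stopping times, the state from which the message is read is
$P(L^{-1}(\xi)\otimes\omega)P$. Its trace against $a^\dagger$, for
$a=PaP\in\cM$, is $\ip{\ol{a}}{L^{-1}(\xi)}$. Substituting in
(\ref{eq:channel}) and (\ref{eq:fidelity}), we find the exact fidelity
\begin{equation}
\label{eq:exact}
\Fseq=\frac1N\sum_\alpha\ip{\ol{a_\alpha}}{L^{-1}(\ol{a_\alpha})}.
\end{equation}
Now take the operators $X_\alpha$ of Lemma~\ref{lem:trial}. By (\ref{eq:L}),
$\sum_\alpha\ip{X_\alpha}{L(X_\alpha)}\leq N(2-\Fopt^2)$. Cauchy-Schwarz,
applied to $L^{1/2}(X_\alpha)$ and $L^{-1/2}(\ol{a_\alpha})$, gives
\[
(N\Fopt)^2=\Big|\sum_\alpha\ip{X_\alpha}{\ol{a_\alpha}}\Big|^2
\leq N(2-\Fopt^2)\cdot N\Fseq.
\]
Hence $\Fseq\geq\Fopt^2/(2-\Fopt^2)$, and
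$1-\Fseq\leq2(1-\Fopt^2)\leq4(1-\Fopt)$.

To see that nothing better is true, take any dilation of the depolarising
channel $\cN(X)=\mu X+(1-\mu)(\Tr X)\id/d$ on $\C^d$, with $0\leq\mu\leq1$.
Here $S=\id/|\cG|$ and $L=(2\,\mathrm{id}-\cN^2)/|\cG|$. The channel followed
by our decoder is $\cN^2(2\,\mathrm{id}-\cN^2)^{-1}$, which is depolarising
with parameter $\mu^2/(2-\mu^2)$. On the other hand
$\Fopt=\mu+(1-\mu)/d^2$, because the second term of $\cN$ contributes
$(1-\mu)/d^2$ whatever the decoder does. As $d\to\infty$, the pair
$(\Fopt,\Fseq)$ tends to $(\mu,\mu^2/(2-\mu^2))$. This establishes our main
result.

\begin{theorem}
\label{thm:seq}
For every finite dimensional model, the decoder of Figure~\ref{fig:seq} makes
exactly $D$ tests in expectation, the received state being distributed
according to the model. For every message of the model,
\[
\Fseq\geq\frac{\Fopt^2}{2-\Fopt^2},\qquad 1-\Fseq\leq4(1-\Fopt).
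\]
For every $F\in[0,1]$ there is a sequence of models and messages with
$\Fopt\to F$ and $\Fseq\to F^2/(2-F^2)$.
\end{theorem}

\paragraph{Two pure states:}
The factor four is already needed for one classical bit. Take the equiprobable
pure states $\frac12(\id+c\,\sigma_z\pm\sqrt{1-c^2}\,\sigma_x)$, each serving
as its own test. Then $L(\sigma_x)=\frac12(1+c^2)\sigma_x$, and
(\ref{eq:exact}) gives the error $c^2/(1+c^2)$. The optimal error is
$\frac12(1-\sqrt{1-c^2})$, and the ratio tends to four as $c\to0$.

\paragraph{Consequence for networks:}
Consider any code for a finite dimensional single-hop network, with independent
uniform classical messages or maximally mixed quantum messages, and with or
without shared entanglement. Each receiver faces a model of the second kind in
Section~\ref{subsec:models}. Replacing his decoder by sequential guessing
multiplies his error by at most four. Restricting all receivers to sequential
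guessing therefore changes neither the capacity region nor the achievable error
exponents, including in the cases where these are unknown.

\subsection{Infinite dimensions and optical receivers}
\label{subsec:inf}
Let $(m,\psi)$ be a random pair, where $m$ lies in a finite set and $\psi$ is a
unit vector in a separable Hilbert space. The receiver gets $\psi$. In each
round he draws an independent copy $(m',\psi')$ of the pair and measures
$\ketbra{\psi'}$. On acceptance he outputs $m'$.

Let $S_m$ be the average of $\ketbra{\psi}$ given $m$, times the probability of
$m$, and let $S:=\sum_mS_m$. Let
$\Phi(X):=\E[(\id-\ketbra{\psi})X(\id-\ketbra{\psi})]$. On Hilbert-Schmidt
operators $\Phi$ is an average of orthogonal projections, so
$0\leq\Phi\leq\mathrm{id}$. For $0<z<1$,
\[
\Fseq=\sum_m\sum_{t\geq0}\ip{S_m}{\Phi^t(S_m)}
\geq\sum_m\ip{S_m}{(\mathrm{id}-z\Phi)^{-1}(S_m)}.
\]
Given a POVM $\{\Lambda_m\}$ and a finite rank projector $R$, put
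$X_m:=R\Lambda_mR$ and $F_R:=\sum_m\Tr[X_mS_m]$. Since $\sum_mX_m^2\leq\id$,
\[
\sum_m\ip{X_m}{(\mathrm{id}-\Phi)(X_m)}
=\sum_m\Big(2\Tr[SX_m^2]-\E\,\bra{\psi}X_m\ket{\psi}^2\Big)\leq2-F_R^2.
\]
In the last step we kept only the square belonging to the true label and used
Jensen's inequality. Applying Cauchy-Schwarz as before and letting $z\to1$
gives $\Fseq\geq F_R^2/(2-F_R^2)$. Now let $R$ increase to $\id$ and take the
supremum over POVMs. The case of a single label shows that the procedure stops
almost surely. We conclude as follows.

\begin{theorem}
\label{thm:inf}
For a random pure state in a separable Hilbert space with a label from a finite
set, sequential guessing with rank one tests stops with probability one. Its
success probability is at least $\Fopt^2/(2-\Fopt^2)$, where $\Fopt$ is the
supremum over all measurements.
\end{theorem}

For a multimode coherent state $\psi'$, the test is a displacement, a
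non-destructive vacuum-or-not measurement and the inverse displacement. These
are the operations used in~\cite{wgtl,wg} for pure outputs.
Theorem~\ref{thm:inf} shows that they suffice, within a factor of four, for any
coherent state code under thermal noise, phase noise, fading or interference
from other such codes, because all of these produce mixtures of coherent
states. We make no claim about the expected number of tests in infinite
dimensions.

\section{Sequential decoding with quadratically fewer tests}
\label{sec:fast}

\subsection{The accelerated decoder}
Now suppose that the test is available coherently. A {\em call} is one use,
possibly controlled, of the unitary $\hP\otimes\id+P\otimes\sigma_x$. Let
$\ket{\omega}\in\cG\otimes\cG'$ purify $\omega$, and add one qubit in the state
$\ket{\chi}:=\frac{\sqrt3}{2}\ket0+\frac12\ket1$. Define
\[
Wv:=v\otimes\ket{\omega}\otimes\ket{\chi},\qquad
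P_1:=P\otimes\id_{\cG'}\otimes\ketbra{1},\qquad
U:=(2WW^\dagger-\id)(\id-2P_1).
\]
The first reflection in $U$ acts only on the added registers. Applying $U$
takes one call, and so does measuring $P_1$. The receiver follows
Figure~\ref{fig:fast}. Lengthening the runs of Grover iterations geometrically
is an idea of Boyer, Brassard, H{\o}yer and Tapp~\cite{bbht}. What we must show
is that this particular schedule preserves the message.

\begin{figure}[!ht]
\begin{center}
\begin{tabular}{c}
\hline\hline
{\bf Accelerated sequential guessing}\\
\hline
\begin{minipage}[t]{14cm}
\begin{enumerate}
\item Append $\ket{\omega}\otimes\ket{\chi}$ to the received system.
\item For $n_t=0,1,1,2,2,4,4,\ldots$ in turn, apply $U^{n_t}$ and measure
$\{P_1,\id-P_1\}$. Keep all registers between stages.
\item At the first outcome $P_1$, read the message and stop.
\end{enumerate}
\end{minipage}\\ \\
\hline\hline
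\end{tabular}
\end{center}
\caption{The accelerated decoder.}
\label{fig:fast}
\end{figure}

We use the decomposition of a pair of subspaces into planes, which can be
written down explicitly here. For $a=PaP\in\cM$ we have
$W^\dagger P_1aP_1W=\ol{a}/4$, and in particular $W^\dagger P_1W=S/4$. Put
$\theta_i:=\arcsin(\sqrt{s_i}/2)$ and
\[
g_i:=\frac{P_1Wv_i}{\sin\theta_i},\qquad
b_i:=\frac{(\id-P_1)Wv_i}{\cos\theta_i}.
\]
These vectors are orthonormal, and
\[
Wv_i=\sin\theta_i\,g_i+\cos\theta_i\,b_i,\qquad
W^\dagger g_i=\sin\theta_i\,v_i,\qquad
W^\dagger b_i=\cos\theta_i\,v_i.
\]
It follows that $U$ rotates the plane of $b_i$ and $g_i$ by $2\theta_i$, so
$U^nb_i=\sin(2n\theta_i)g_i+\cos(2n\theta_i)b_i$. A failed measurement leaves a
multiple of $b_i$. The Kraus operator for stopping at stage $t$ is therefore
\[
K_t:\ v_i\mapsto f_t(s_i)\,g_i.
\]

By Lemma~\ref{lem:schedule}(a) the decoder stops with probability one. Stage
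$t$ costs $n_t+1$ calls. By Lemma~\ref{lem:schedule}(b) and Cauchy-Schwarz, the
expected number of calls on the average input $S/N$ is at most
\[
\sum_i\frac{s_i}{N}\cdot\frac{10}{\sqrt{s_i}}
=\frac{10\Tr\sqrt{S}}{N}\leq10\sqrt{D}.
\]

For the fidelity, let $\kappa_{ij}:=\sum_tf_t(s_i)f_t(s_j)$. Since
$\bra{g_i}a\ket{g_j}=\ol{a}_{ij}/\sqrt{s_is_j}$, Lemmas~\ref{lem:schedule}(c)
and~\ref{lem:forms}(a) give, for every $a=PaP\in\cM$,
\begin{equation}
\label{eq:fastform}
\sum_t\Tr[a^\dagger K_t\,\ol{a}\,K_t^\dagger]
=\sum_{i,j}\kappa_{ij}\frac{|\ol{a}_{ij}|^2}{\sqrt{s_is_j}}
\geq2I_-(a)-I_+(a)\geq2I_-(a)-\tn{a}^2.
\end{equation}
By (\ref{eq:channel}) and (\ref{eq:fidelity}), the left side summed over
$a=a_\alpha$ is $N\Ffast$, where $\Ffast$ is the fidelity of this decoder.
Lemma~\ref{lem:forms}(c) now gives $\Ffast\geq2\Fopt^2-1$.

Next we show that $\sqrt{D}$ is the right order. For a permutation $\pi$ of
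$\{1,\ldots,M\}$, consider the uniform ensemble $\rho_u=\ketbra{\pi(u)}$ with
message $u$, each state being its own test. It has $D=M$ and $\Fopt=1$, and a
call can be simulated by two queries to $\pi$. Suppose a procedure that sees
$\pi$ only through calls has, for every $\pi$, error at most a constant times
the optimum and expected cost at most $T$. Then it never errs. Given any $\pi$
and $y$, compose $\pi$ on both sides with independent uniformly random
permutations and relabel $y$ to match. This makes the permutation and the
message uniform and independent. Halting after $3T$ calls, we find
$\pi^{-1}(y)$ with probability at least $2/3$. Ambainis~\cite{ambainis} proved
that inverting a permutation with bounded error takes $\Omega(\sqrt{M})$
quantum queries, so $T=\Omega(\sqrt{D})$. Collecting these conclusions gives
the next theorem.

\begin{theorem}
\label{thm:fast}
For every finite dimensional model, the decoder of Figure~\ref{fig:fast} makes
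at most $10\Tr\sqrt{S}/N\leq10\sqrt{D}$ calls in expectation, the received
state being distributed according to the model. For every message of the model,
\[
\Ffast\geq2\Fopt^2-1,\qquad 1-\Ffast\leq4(1-\Fopt).
\]
Any procedure that accesses $P$ only through calls, and whose error is always
within a constant factor of the optimum, needs $\Omega(\sqrt{D})$ expected
calls on some models.
\end{theorem}

In particular, an exactly correctable code is decoded with no error at all,
however small the non-zero eigenvalues of $S$ may be.

\subsection{Comparison with the Petz map on individual inputs}
The Petz decoder of a model maps $\xi$ to
$P(S^{-1/2}\xi S^{-1/2}\otimes\omega)P$ and then reads the message. For
ensembles it is the pretty good measurement. Fix a value $m$ with $p_m>0$ and a
unit vector $\psi\in\C^d$, and suppose that these are sent. Say that a decoder
{\em succeeds} if it outputs $m$ and its quantum output passes the test
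$\ketbra{\psi}$.

Let $a:=\ketbra{\psi}\otimes\id_{\cK_m}$. This is a projector in $\cM$, and the
received state is $\ol{a}/\tn{a}^2$. Multiplied by $\tn{a}^2$, the success
probability is $I_0(a)$ for the Petz decoder, $\ip{\ol{a}}{L^{-1}(\ol{a})}$ for
the basic decoder, and the left side of (\ref{eq:fastform}) for the accelerated
one.

For any $X$ on $\cB$, expanding $\tn{PXP-a}^2\geq0$ gives
$\tn{PXP}^2\geq2\,\mathrm{Re}\ip{X}{\ol{a}}-\tn{a}^2$. Since $L$ is positive
definite, (\ref{eq:L}) then gives
\[
\ip{\ol{a}}{L^{-1}(\ol{a})}\geq2\,\mathrm{Re}\ip{X}{\ol{a}}-\ip{X}{L(X)}
\geq4\,\mathrm{Re}\ip{X}{\ol{a}}-\ip{X}{SX+XS}-\tn{a}^2.
\]
For $X_{ij}=2\ol{a}_{ij}/(s_i+s_j)$ the right side is $2I_-(a)-\tn{a}^2$, the
same bound as in (\ref{eq:fastform}). By Lemma~\ref{lem:forms}(b) it is at
least $4I_0(a)-3\tn{a}^2$. Dividing by $\tn{a}^2$, we arrive at the following
statement.

\begin{theorem}
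\label{thm:petz}
In a finite dimensional model, for every value of the classical part of a
message and every pure state of its quantum part, the failure probability of
each of our two decoders is at most four times that of the Petz decoder.
\end{theorem}

\section{Decoding networks with conditionally typical projectors}
\label{sec:net}

\subsection{From optimal error to typical projectors}
Consider a block code of length $n$ and one receiver. Let $u$ be the tuple of
all messages, uniform over $M$ values, and let $\rho_u$ be the received state.
The receiver wants $f(u)$, and his optimal error is $\err_{\mathrm{opt}}$.
Given $h$ and $\delta>0$, let $\Pi_u$ be the spectral projector of $\rho_u$ for
the interval $[2^{-n(h+\delta)},2^{-n(h-\delta)}]$. With
$\lambda:=2^{-n(h+\delta)}$ we have
\begin{equation}
\label{eq:window}
\lambda\Pi_u\leq\rho_u\leq2^{2n\delta}\lambda\Pi_u+\rho_u(\id-\Pi_u).
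\end{equation}

The {\em typical subspace decoder} draws $u'$ uniformly, measures $\Pi_{u'}$,
and outputs $f(u')$ on acceptance. It gives up after $2^{3n\delta}M$ tests.
Apart from the cutoff, this is Figure~\ref{fig:seq} for the model
$P=\sum_u\Pi_u\otimes\ketbra{u}$ with uniform $\omega$. Its accelerated version
is Figure~\ref{fig:fast} for the same model, cut off after
$10\cdot2^{3n\delta}\sqrt{M}$ calls. Define
\[
\eta:=\frac1M\sum_u\Tr[\rho_u(\id-\Pi_u)],\qquad
\epsilon:=\min_{\Lambda}\frac{\lambda}{M}\sum_u\Tr[\Pi_u(\id-\Lambda_{f(u)})],
\]
where $\Lambda$ ranges over POVMs. By (\ref{eq:window}),
$\epsilon\leq\err_{\mathrm{opt}}$.

\begin{lemma}
\label{lem:typical}
Both versions of the typical subspace decoder have average error at most
$\eta+4\cdot2^{2n\delta}\epsilon+2^{-n\delta}$.
\end{lemma}
\begin{proof}
We may assume that some $\Pi_u$ is non-zero, since otherwise $\eta=1$. Let
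$\nu:=\frac{\lambda}{M}\sum_u\Tr\Pi_u\leq1$. The model describes the ensemble
with weighted states $\lambda\Pi_u/(M\nu)$, whose optimal error is
$\epsilon/\nu$. It has $D\leq M$, because the rank of $\sum_u\Pi_u$ is at most
its trace. Let $Y_u$ be the POVM element for the event that the decoder does
not output $f(u)$. Theorem~\ref{thm:seq} or Theorem~\ref{thm:fast}, with
Markov's inequality for the cutoff, gives
\[
\frac{\lambda}{M\nu}\sum_u\Tr[Y_u\Pi_u]\leq\frac{4\epsilon}{\nu}+2^{-3n\delta}.
\]
The true error is $\frac1M\sum_u\Tr[Y_u\rho_u]$, and the upper bound in
(\ref{eq:window}) finishes the proof.
\end{proof}

\subsection{Multiple access channels with any number of senders}
\label{subsec:mac}
Consider a memoryless channel $(x_1,\ldots,x_k)\mapsto\rho_{x_1\cdots x_k}$
with finite input alphabets, and an input distribution
$p(q)\prod_ip(x_i|q)$ with a finite time-sharing variable $Q$. Draw $q^n$
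i.i.d., and let sender $i$ draw $M_i=\lfloor2^{nR_i}\rfloor$ independent
codewords from $\prod_tp(x_{i,t}|q_t)$. Assume that
\begin{equation}
\label{eq:mac}
R_T:=\sum_{i\in T}R_i<I(X_T:B\,|\,QX_{T^c})
\qquad\mbox{for all non-empty }T\subseteq\{1,\ldots,k\}.
\end{equation}
Take $f(u)=u$ and $h:=H(B|X_1\cdots X_k)$. Then $\Pi_u$ is the usual
conditionally typical projector, and $\E\eta\to0$ by the law of large numbers.
It remains to show that $\E\epsilon$ is exponentially small.

Let $\Sigma:=\sum_u\Pi_u$. To bound $\epsilon$, use
$\Lambda_u:=\Sigma^{-1/2}\Pi_u\Sigma^{-1/2}$, completed arbitrarily off the
support of $\Sigma$. We have
\[
\Tr[\Pi_u\Lambda_u]=\Tr(\Pi_u\Sigma^{-1/2}\Pi_u)^2
\geq2\Tr[\Pi_u\Sigma^{-1/2}]-\Tr\Pi_u.
\]
Also $2(1-x^{-1/2})\leq\ln x\leq(x^\beta-1)/\beta$ for $x>0$ and $0<\beta<1$.
Therefore
\[
\epsilon\leq\frac{2\lambda}{M}\Tr[\Sigma-\Sigma^{1/2}]
\leq\frac{\lambda}{\beta M}\Tr[\Sigma^{1+\beta}-\Sigma].
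\]
Given $q^n$ and the other codebooks, $\Sigma$ is a sum of $M_1$ i.i.d.\ terms,
one for each codeword of the first sender. Apply Lemma~\ref{lem:moment}. Each
of the two resulting expressions involves a sum of conditionally i.i.d.\ terms
indexed by the codewords of the second sender, so the lemma applies again.
After $k$ steps,
\[
\E\Tr\Sigma^{1+\beta}\leq M\sum_{T\subseteq\{1,\ldots,k\}}
\Big(\prod_{i\in T}M_i\Big)^{\beta}\,\E\Tr(\E_T\Pi_u)^{1+\beta}.
\]
Here $u$ is any fixed tuple, and $\E_T$ averages over the codewords of the
senders in $T$ given $q^n$. The term $T=\emptyset$ equals $\E\Tr\Sigma$. In the
other terms use $\Pi_u\leq\rho_u/\lambda$, and note that $\E_T\rho_u$ is a
product state. This gives
\[
\E\epsilon\leq\frac1\beta\sum_{T\neq\emptyset}
2^{-n\beta(H_\beta(T)-h-\delta-R_T)},\qquad
H_\beta(T):=-\frac1\beta\log\E\Tr\rho_{QX_{T^c}}^{1+\beta},
\]
where $\rho_{qx_{T^c}}$ is the single letter output averaged over $x_T$ given
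$q$. As $\beta\to0$, $H_\beta(T)-h$ tends to $I(X_T:B|QX_{T^c})$. Fix $\beta$
so that $\Delta:=\min_{T\neq\emptyset}(H_\beta(T)-h-R_T)>0$. Then
$2^{2n\delta}\E\epsilon\to0$ whenever $\delta<\beta\Delta/3$, and
Lemma~\ref{lem:typical} yields the following.

\begin{theorem}
\label{thm:mac}
Consider a memoryless multiple access channel with a fixed number of senders,
finite classical inputs and a finite dimensional quantum output. For rates
satisfying {\rm (\ref{eq:mac})}, the random codebooks above and all
sufficiently small $\delta>0$, the expected average error of either version of
the typical subspace decoder tends to zero.
\end{theorem}

The existence of a simultaneous decoder at these rates is due to
Sen~\cite{sen18a,sen18b}. Theorem~\ref{thm:mac} shows that a sequential one
with unmodified projectors exists. The case $k=3$ is what Fawzi et
al.~\cite{fawzi} require for the original Han-Kobayashi encoding.

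\subsection{The capacity region of an interference network}
Consider a memoryless network with $k$ senders, finite input alphabets, and
finitely many receivers with finite dimensional quantum outputs. The messages
are independent and uniform, and each receiver wants some subset of them. Call
a rate tuple {\em achievable} if there are codes of at least those rates and of
growing length whose average errors tend to zero at all receivers, with
arbitrary decoders. Let $(R_i')_i$ be achievable and let $0\leq R_i<R_i'$ for
all $i$.

By Fano's inequality there is a code of some length $\ell$, with decoders, in
which the mutual information between message $i$ and its estimate exceeds
$\ell R_i$ at every receiver who wants it. We use it as an inner code. For $n$
a multiple of $\ell$, sender $i$ draws $\lfloor2^{nR_i}\rfloor$ independent
codewords, each a string of $n/\ell$ independent uniform inner messages.

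One possible decoder applies the inner measurement to each block. Averaged over
the other senders' codebooks, sender $i$ then sees a classical memoryless
channel whose mutual information exceeds his rate. For i.i.d.\ codebooks at
such a rate, the expected maximum likelihood error decays
exponentially~\cite{gallager}. Hence there is $\gamma>0$ with
$\E\,\err_{\mathrm{opt}}\leq2^{-\gamma n}$ at every receiver, for all large
$n$.

For a given receiver, let $\ell h$ be the conditional entropy of one block of
his output given all the inner messages. Draw a codebook, a tuple $u$, and an
eigenvector of $\rho_u$ with probability equal to its eigenvalue. The logarithm
of this eigenvalue is a sum of $n/\ell$ bounded i.i.d.\ variables with mean
$-\ell h$. By Hoeffding's inequality $\E\eta$ is exponentially small. For
$\delta<\gamma/2$, the expectation of the bound in Lemma~\ref{lem:typical} is
thus exponentially small. We sum over the receivers and fix a codebook that
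does no worse than the average. This proves our last theorem.

\begin{theorem}
\label{thm:net}
Consider a memoryless interference network with finite classical inputs and
finite dimensional quantum outputs, and a rate tuple strictly below an
achievable one in every coordinate. For all sufficiently small $\delta>0$,
there is a sequence of codes with these rates for which the typical subspace
decoder has exponentially small average error at every receiver. It makes at
most $2^{n(\sum_iR_i+3\delta)}$ tests, or at most
$10\cdot2^{n(\frac12\sum_iR_i+3\delta)}$ calls in its accelerated version.
\end{theorem}

The receiver never chooses between decoding the interference and treating it as
noise. He guesses all the messages, and the unwanted part of the accepted guess
may well be wrong.

\section{Discussion and open problems}
\label{sec:disc}
In the classical setting, guessing and checking loses at most a factor of two
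against the optimal decoder. We have found that measurement disturbance raises
this factor to four and no further, however many tests are made. The same
factor is available at the square root of the cost.

Our decoders assume ideal tests, and for codes of positive rate they take
exponential time. The lower bound in Theorem~\ref{thm:fast} shows that a faster
decoder must use the structure of the code. For codes with local checks, it is
natural to redraw only the part of the guess that lies near a failed check. We
do not know when such a decoder is both fast and near-optimal.

Our comparison with the optimal decoder also assumes that the quantum part of
the message is maximally mixed, whereas Barnum and Knill allow any input state.
Weighting the tests by that state makes the stopping time reveal its
eigenvalues. Whether some equally simple decoder avoids this remains open.

\end{document}
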